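# Stable Saturation on Quasipolyhedral Sets: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goberna, Jornet, and Molina proved the following result for linear optimization problems with finitely many variables and arbitrarily many constraints. If a constraint is binding at some optimal solution for every cost vector near the nominal one, then the nominal optimal set is nonempty and bounded and the constraint is binding on all of it. The converse holds when the feasible set is quasipolyhedral. We give a short, self-contained proof. The direct statement follows from a single inequality, and the converse from intersecting the feasible set with a cube. No separation theorem and no theory of faces, edges, or recession directions is needed.

**Key Words.** Linear programming, linear semi-infinite programming, saturation, quasipolyhedral sets.

## 1. Introduction

The costs of a linear model are often known less accurately than its constraints. It is therefore useful to know which constraints remain binding at optimality when the costs change slightly. Consider a consistent problem

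$$
\begin{aligned}
\text{(P)}\quad & \inf\ \ c'x,\\
& \text{s.t.}\ \ a_t'x\ge b_t,\quad t\in T,
\end{aligned}
$$

where $c\in\mathbb R^n\setminus\{0_n\}$ and the index set $T$ may be infinite. We write $F$ for its feasible set, $F^*$ for its optimal set, and $v(\mathrm P)$ for its value. Replacing $c$ by $\tilde c$ gives a problem $\mathrm P(\tilde c)$ with optimal set $F^*(\tilde c)$. For $s\in T$, let $H_s=\{x\in\mathbb R^n\mid a_s'x=b_s\}$. In the terminology of Ref. 1, the constraint $a_s'x\ge b_s$ is

- *saturated* in P if $F^*\cap H_s\ne\emptyset$, and *nonsaturated* otherwise;
- *strongly saturated* in P if $\emptyset\ne F^*\subset H_s$;
- *stably saturated* in P if there is $\varepsilon>0$ such that $F^*(\tilde c)\cap H_s\neq\emptyset$ for every $\tilde c\neq 0_n$ with $\|\tilde c-c\|<\varepsilon$.

Saturation goes back to Boot (Ref. 2), and its relation to redundancy is treated in Ref. 3. Constraints that are saturated in every solvable problem posed on $F$ are studied in Ref. 4, and the effect of cost perturbations on the value of a semi-infinite problem in Ref. 5.

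Our subject is the main stability result of Goberna, Jornet, and Molina (Ref. 1, Proposition 5.1). It says that stable saturation implies strong saturation and boundedness of $F^*$, and that the converse is true for quasipolyhedral $F$. Their proof, the only one we know in this generality, obtains the converse from the inclusion $F\subset F^*+\operatorname{cone}D$, where $D$ consists of the directions of the edges of $F$ that leave $F^*$. This inclusion (their Lemma 5.2) comes from decomposing the cone of feasible directions at each vertex of $F^*$. The components along $F^*$ are then cancelled by means of a separation argument (their Lemma 5.1).

The proof in Section 3 needs neither lemma, nor a substitute for them. We enclose $F^*$ in the *interior* of a cube and minimize the perturbed cost over the part of $F$ inside the cube, which amounts to comparing finitely many points. The best of these points belongs to $F^*$. It is therefore interior to the cube, and so it is optimal on all of $F$. For the direct statement, one inequality replaces the two arguments by contradiction in Ref. 1. Section 4 applies the same passage from local to global optimality to the elimination of finitely many constraints.

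The individual ingredients are classical. Comparing the finitely many vertices of a polytope under a small change of cost is folklore in linear programming. A recent instance, with a unique optimum, is in Appendix A.1.2 of Ref. 6. Mangasarian and Meyer (Ref. 7) give much more general results on perturbing the objective of an ordinary linear program. Inequality (1) below is the usual monotonicity argument for subdifferentials (Ref. 8, Section 24), applied to perturbations of the kind used in Ref. 1. That paper also intersects $F$ with a polytope, but one lying in a supporting hyperplane, and only to show that the optimal face is a polytope. What we add is the observation that a full-dimensional truncation gives the whole converse.

## 2. Preliminaries

We denote by $\operatorname{conv}X$ and $\operatorname{int}X$ the convex hull and the interior of $X\subset\mathbb R^n$, and by $e_1,\dots,e_n$ the canonical basis. A *polytope* is the convex hull of a nonempty finite set; a cube $[-r,r]^n$ is an example. As in Ref. 1, $F$ is *quasipolyhedral* if its intersection with any polytope is empty or a polytope. These are the boundedly polyhedral sets of Klee (Ref. 9).

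Two elementary facts will be used.

**(A)** If $V$ is finite and $z$ minimizes $d'x$ on $V$, then $z$ minimizes $d'x$ on $\operatorname{conv}V$. To see this, take convex combinations of the inequalities $d'z\le d'w$, $w\in V$.

**(B)** A local minimizer $z$ of $d'x$ on a convex set $C$ is a global minimizer. Indeed, if $x\in C$ and $\lambda>0$ is small, then $d'z\le d'(z+\lambda(x-z))$, that is, $d'z\le d'x$.

## 3. Stability

**Proposition 3.1** (Ref. 1, Proposition 5.1). Let $s\in T$.

(i) If $a_s'x\ge b_s$ is stably saturated in P, then it is strongly saturated in P and $F^*$ is nonempty and bounded.

(ii) If $F$ is quasipolyhedral, $F^*$ is nonempty and bounded, and $a_s'x\ge b_s$ is strongly saturated in P, then it is stably saturated in P.

**Proof.** (i) Taking $\tilde c=c$ shows that $F^*\ne\emptyset$. Given $u\in\mathbb R^n$, stable saturation provides a small $\lambda>0$ and a point $y\in F^*(c-\lambda u)\cap H_s$. For every $x\in F^*$, the optimality of $y$ for $c-\lambda u$ and that of $x$ for $c$ give, respectively, the two inequalities in

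$$
\lambda u'(x-y)\ \le\ c'(x-y)\ \le\ 0. \tag{1}
$$

Thus $u'x\le u'y$ for all $x\in F^*$, with $y$ independent of $x$. The choices $u=\pm e_i$ show that $F^*$ is bounded. The choice $u=a_s$ gives $b_s\le a_s'x\le a_s'y=b_s$ for all $x\in F^*$, so that $F^*\subset H_s$.

(ii) Take a cube $Q$ with $F^*\subset\operatorname{int}Q$, and write $F\cap Q=\operatorname{conv}V$ with $V$ finite. Fix $x^*\in F^*$. Every $w\in V\setminus F^*$ satisfies $c'w>c'x^*$. There are finitely many of these strict inequalities, so there is $\varepsilon>0$ such that

$$
\tilde c'w>\tilde c'x^*\qquad\text{whenever } w\in V\setminus F^* \text{ and } \|\tilde c-c\|<\varepsilon. \tag{2}
$$

Let $\|\tilde c-c\|<\varepsilon$, and let $z$ minimize $\tilde c'x$ on $V$. By (A), $z$ minimizes $\tilde c'x$ on $F\cap Q$. In particular $\tilde c'z\le\tilde c'x^*$, and (2) forces $z\in F^*$. Then $z\in\operatorname{int}Q$, so $z$ is a local minimizer of $\tilde c'x$ on $F$, and $z\in F^*(\tilde c)$ by (B). Since $z\in F^*\subset H_s$, we conclude that $F^*(\tilde c)\cap H_s\ne\emptyset$. $\square$

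This completes the proof of the theorem. In (ii), quasipolyhedrality was used only once, so it suffices that $F\cap Q$ be a polytope for a single set $Q$ containing $F^*$ in its interior. Moreover, the index $s$ appeared only in the last sentence. The same argument therefore controls all the constraints at once.

**Corollary 3.1.** Let $F$ be quasipolyhedral, and let $F^*$ be nonempty and bounded. Then there is $\varepsilon>0$ such that

$$
\emptyset\ne F^*(\tilde c)\subset F^*\qquad\text{for all } \tilde c\ne 0_n \text{ with } \|\tilde c-c\|<\varepsilon .
$$

For these $\tilde c$, every constraint that is strongly saturated (nonsaturated) in P is strongly saturated (nonsaturated, respectively) in $\mathrm P(\tilde c)$.

**Proof.** Take $Q$, $V$, $\varepsilon$, and $z\in F^*\cap F^*(\tilde c)$ as above, and let $y\in F^*(\tilde c)$. For small $\lambda>0$, the point $p=z+\lambda(y-z)$ lies in $F^*(\tilde c)\cap Q$. Write $p$ as a convex combination, with positive weights, of points of $V$. Each of these points must minimize $\tilde c'x$ on $V$, and so belongs to $F^*$ by (2). Hence $c'p=v(\mathrm P)=c'z$, which gives $c'y=v(\mathrm P)$ and $y\in F^*$. The last assertion follows from the inclusion. $\square$

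When $F^*$ is a singleton, this contains Corollary 5.1 of Ref. 1. The next example, like Example 3.1 of Ref. 1, shows that quasipolyhedrality cannot simply be omitted from Proposition 3.1(ii).

**Example 3.1.** The system $\{(\cos t)x_1+(\sin t)x_2\ge-1,\ t\in[0,2\pi)\}$ describes the unit disk. For $c\ne0_2$, we have $F^*=\{-c/\|c\|\}$. The only saturated constraint is the one with $(\cos t,\sin t)'=c/\|c\|$. It is strongly saturated, but it becomes nonsaturated after an arbitrarily small rotation of $c$.

## 4. Excess Information

Fact (B) also gives the elimination results in Proposition 4.1(i) and Corollary 4.1 of Ref. 1. The idea is the one used there for a single constraint, and an average replaces the induction. No assumption on $F$ is needed. For $S\subset T$, let $\mathrm P_S$ be the problem obtained by deleting the constraints indexed by $S$, with feasible set $F_S$ and optimal set $F_S^*$.

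**Proposition 4.1.** Let P be solvable, and let $S\subset T$ be a nonempty finite set indexing no strongly saturated constraint. Then $v(\mathrm P_S)=v(\mathrm P)$ and $F^*=F\cap F_S^*$. If all the constraints indexed by $S$ are nonsaturated, then $F_S^*=F^*$.

**Proof.** For each $s\in S$, choose a point of $F^*\setminus H_s$. The average $z$ of these points lies in $F^*$ and satisfies $a_s'z>b_s$ for all $s\in S$. Hence $F$ and $F_S$ coincide near $z$, and $z\in F_S^*$ by (B). The two values are thus equal, and $F^*=F\cap F_S^*$ because $F\subset F_S$.

Suppose that $y\in F_S^*\setminus F$. Moving from $z$ to $y$ along the segment $[z,y]\subset F_S^*$, let $p$ be the first point at which a constraint indexed by $S$ is binding. Then $p\in F\cap F_S^*=F^*$, so that constraint is saturated. This proves the last assertion. $\square$
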